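# Minimax prediction in the function-on-function linear model with partially observed curves and covariate-dependent selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the incomplete pairs of a sample can contribute to prediction in the function-on-function linear model. A pair is complete with an unknown probability, which depends on the covariate and is bounded away from zero. Otherwise its curves are seen, without measurement error, on fixed windows. The covariate windows are either intervals or unions of a bounded number of cells. For Gaussian and for sub-Gaussian covariates with eigenvalues of order $j^{-a}$, and a slope satisfying a source condition of order $\beta$, we determine the minimax prediction rate up to constants. If $\beta\le 1/2$, deleting the incomplete pairs costs nothing in rate. If $\beta>1/2$, it costs a power of the sample size. What can be recovered then depends only on the number $M$ of covariates guaranteed to be whole and on the least number $N$ of windows covering two given points. For $\beta\ge1$ only $N$ matters, while for $1/2<\beta<1$ the two numbers combine through a weighted geometric mean. The responses of incomplete pairs never affect the rate, even when they are fully observed.

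**Keywords.** Functional linear model, Partially observed functional data, Complete-case analysis, Selection, Source condition, Minimax rate.

## 1 Introduction

The linear model with functional covariate and functional response is well understood when all curves are complete (e.g. Crambes and Mas, 2013; Benatia et al., 2017; Imaizumi and Kato, 2018). The regularity of the slope is usually measured in the eigenbasis of the covariance operator. With eigenvalues of order $j^{-a}$ and a source condition of order $\beta$, the optimal prediction rate is $n^{-\alpha/(\alpha+1)}$, where $\alpha=a(1+2\beta)$. We call it the complete-data rate.

For partially observed curves, earlier work covers covariance estimation (Kraus, 2015; Descary and Panaretos, 2019), reconstruction (Kneip and Liebl, 2020) and regression with a real response (Wang et al., 2021; Crambes et al., 2023a). Missing real responses are treated by Crambes and Henchiri (2019) and Febrero-Bande et al. (2019). Minimax rates are available for discretely sampled curves (Yan and Yao, 2026) and for well-conditioned finite-dimensional covariates with missing blocks (Risebrow and Berrett, 2026).

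Our starting point is Crambes et al. (2023b), where both curves are partially observed and the completeness of the response depends on the covariate. These authors propose two ways of completing the sample, state upper bounds for them, and compare them by simulation with the deletion of incomplete individuals. This comparison raises a question that does not refer to any method. *When a positive proportion of the pairs is complete, can the others improve the rate, and which of their parts are needed?* One expects a negative answer, since selection on the covariate leaves the regression unchanged (Little, 1992).

The closest results concern covariate shift. With a bounded density ratio, unweighted kernel ridge regression is optimal in the case corresponding to $\beta=0$ (Ma et al., 2023; see also Gogolashvili et al., 2023). Fan et al. (2025) reach the usual rate at higher regularity without weights, provided the source condition refers to the training covariance. When it refers to the population covariance, their estimators use the true density ratio. Liu et al. (2026) give sufficient numbers of unlabelled points for nearly optimal rates with an estimated ratio.

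We show that the answer to the question is positive exactly when $\beta>1/2$, and we give matching upper and lower bounds in terms of the observation windows. The selection probability is unknown and has no assumed regularity. We know of no published bounds of this kind, even when every covariate is either whole or absent.

Section 2 describes the model. Section 3 gives the estimator, the assumptions and the results. Section 4 applies them to some observation schemes. The proofs are in Section 5.

## 2 The centered function-on-function linear model with incomplete pairs

### 2.1 Model and prediction error

Let $\mathcal T=\mathcal S=[0,1]$ and write $u\otimes v=\langle u,\cdot\rangle v$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. We consider
$$Y=\Theta X+\epsilon ,$$
where $X\in\mathbb L^2(\mathcal T)$ and $\epsilon\in\mathbb L^2(\mathcal S)$ are centered and $\Theta$ is Hilbert–Schmidt. The covariance operator $\Gamma=\mathbb E(X\otimes X)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. For an independent, complete copy $X_{new}$ of $X$, the prediction error of an estimator is
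$$\mathcal R(\widehat\Theta)=\mathbb E\|\widehat\Theta X_{new}-\Theta X_{new}\|^2=\mathbb E\|(\widehat\Theta-\Theta)\Gamma^{1/2}\|_{HS}^2 .$$

### 2.2 Observation scheme

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$, with $\delta\in\{0,1\}$. Each individual has known, deterministic, measurable windows $O_i\subseteq\mathcal T$ and $O_i^{[Y]}\subseteq\mathcal S$, possibly empty. We always observe $\delta_i$.

- If $\delta_i=1$, we observe $X_i$ and $Y_i$ entirely.
- If $\delta_i=0$, we observe $X_i$ on $O_i$ and $Y_i$ on $O_i^{[Y]}$, and we call the pair incomplete.

Thus $O_i$ is the part of the covariate that is recorded whatever happens. Deletion corresponds to empty windows. Sets are identified up to null sets, and we define
$$M=\#\{i:O_i=\mathcal T\},\qquad N=\operatorname*{ess\,inf}_{(t,t')\in\mathcal T^2}\#\{i:\ t\in O_i,\ t'\in O_i\}.$$
We have $0\le M\le N\le n$.

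The windows form a *design with $L$ cells* if each $O_i$ is a union of members of a partition $I_1,\dots,I_L$ of $\mathcal T$ into sets of positive measure. In that case $N=\min_{g,h}\#\{i:O_i\supseteq I_g\cup I_h\}$. Multiplication by the indicator of $I_g$ is denoted $\mathbf 1_g$.

## 3 Prediction from complete and incomplete pairs

We treat two classes of covariates together. Put $\ell=1$ for the sub-Gaussian class and $\ell=(\log n)^2$ for the Gaussian class. The estimator is defined for a design with $L$ cells. It depends on an integer $k$, and we write $\lambda=k^{-a}$.

### 3.1 Estimation of the covariance operator

The complete pairs give
$$A=\frac1n\sum_{i=1}^n\delta_i\,X_i\otimes X_i .$$
Because of selection, the eigenfunctions of $A$ need not approach those of $\Gamma$. We therefore use two further operators.

**The operator $G_1$.** If $M\ge k\ell$, let $G_1$ be the average of $X_i\otimes X_i$ over the $M$ individuals with $O_i=\mathcal T$. If $M<k\ell$, put $G_1=0$ in the sub-Gaussian class.

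In the Gaussian class with $M<k\ell$, we read variances from the tails of the selected curves. This idea, and its logarithmic accuracy in finite dimension, are due to Ma et al. (2024) and Verchand et al. (2026). Let $Z$ be standard normal, $z_n=(\log n/12)^{1/2}$, and
$$F(v)=\mathbb E(vZ-z_n)_+,\qquad \widehat F(u)=\frac1n\sum_{i=1}^n(\langle\delta_iX_i,u\rangle-z_n)_+ .$$
For $\|u\|=1$, put $\widehat v(u)=\inf\{r\ge n^{-1/3}:\widehat F(u/r)\le F(1)\}$. Let $G_1$ minimize, to within $1/n$,
$$\Phi(G)=\sup_u\frac{|\langle Gu,u\rangle-\widehat v(u)^2|}{\widehat v(u)^2+\lambda}.$$
Here $G$ and $u$ range over fixed countable dense subsets of the nonnegative compact operators and of the unit sphere.

**The operator $G_2$.** Let $\widehat\Gamma_{gh}$ be the average of $X_i\otimes X_i$ over all $i$ with $O_i\supseteq I_g\cup I_h$. Its block $\mathbf 1_g\widehat\Gamma_{gh}\mathbf 1_h$ is observed whatever the $\delta_i$ are. If $N\ge k\ell$, we use a pairwise estimator in the manner of Kraus (2015),
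$$G_2=\sum_{g,h}\mathbf 1_g\widehat\Gamma_{gh}\mathbf 1_h .$$
If $N<k\ell$, we put $G_2=G_1$.

### 3.2 Estimation of the slope operator

Let $\Pi$ project onto the eigenfunctions of $A$ with eigenvalue larger than $\lambda$. We cut these functions along the cells and apply $G_1$ and $G_2$ to the pieces:
$$V_0=\sum_{g=1}^L\mathbf 1_g\operatorname{Ran}\Pi,\qquad V=G_1V_0+\sum_{j=0}^{\lceil\beta\rceil}G_2^{\,j}V_0 .$$
The last sum is a block Krylov space. Krylov spaces also underlie functional partial least squares (Delaigle and Hall, 2012), but ours does not use the responses. With $Q$ the orthogonal projection onto $V$, define
$$\widehat\Theta=\operatorname*{argmin}_{B=BQ}\ \sum_{i=1}^n\delta_i\|Y_i-BX_i\|^2+\|B\|_{HS}^2 .\tag{3.1}$$

### 3.3 Assumptions

Fix $a>1$, $\beta\ge0$, $D>1$, $K\ge2$, $\sigma>0$ and $0<p_0<1$.

**(A.1)** $D^{-1}j^{-a}\le\lambda_j\le Dj^{-a}$ for all $j\geq 1$.

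**(A.2)** $\Theta=U\Gamma^\beta$ with $\|U\|_{HS}\le D$.

**(A.3)** The noise $\epsilon$ is independent of $(X,\delta)$, and $\mathbb E\|\epsilon\|^2\le\sigma^2$.

**(A.4)** $p(X)=\mathbb P(\delta=1\mid X)\ge p_0$.

**(A.5)** $\mathbb E\exp\{\langle X,u\rangle^2/(K^2\langle\Gamma u,u\rangle)\}\le2$ whenever $\langle\Gamma u,u\rangle>0$.

The sub-Gaussian class consists of all laws satisfying (A.1)–(A.5). The Gaussian class is the subclass in which $X$ is Gaussian. Both $\Gamma$ and $p$ are unknown, and no spacing of the eigenvalues is required. For either class, let
$$\mathcal R_n^*=\inf_{\widetilde\Theta}\ \sup\ \mathcal R(\widetilde\Theta),$$
where the infimum is over all estimators of $\Theta$ based on the data of Section 2.2.

### 3.4 Asymptotic results

Put $\alpha=a(1+2\beta)$ and $\nu=\min\{1,(2\beta-1)_+\}$. With the conventions $1/0=\infty$ and $0^0=1$, let
$$\kappa_n=\min\left\{\Big(\frac n\ell\Big)^{\frac1{2a+1}},\ \Big(\frac n{\ell^{1-\nu}N^{\nu}}\Big)^{\frac1{2a+1-\nu}},\ \Big(\frac n{M^{1-\nu}N^{\nu}}\Big)^{\frac1{2a}}\right\},$$
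$$r_n(M,N)=n^{-\alpha/(\alpha+1)}+\frac{\kappa_n}{n}.$$

**Theorem 3.1.** *Consider either class and a design with $L$ cells. There are positive constants $c,C,n_0$, depending only on $(a,\beta,D,K,\sigma,p_0,L)$, such that for $n\ge n_0$ and all response windows,*
$$c\,r_n(M,N)\le\mathcal R^*_n\le C\,r_n(M,N).$$
*The upper bound is attained by (3.1) with $k=k_n=\lceil n^{1/(\alpha+1)}\vee\kappa_n\rceil$, which uses no response of an incomplete pair. The lower bound holds even if all $n$ responses are fully observed.*

**Corollary 3.2.** *For either class, arbitrary measurable windows and $n\ge n_0$,*
$$c\,r_n(N,N)\le\mathcal R_n^*\le C\,r_n(M,M),$$
*with constants that do not depend on the windows. If every $O_i$ is an interval, then $N=M$ and*
$$\mathcal R_n^*\asymp n^{-\alpha/(\alpha+1)}+\frac1n\min\Big\{(n/\ell)^{1/(2a+1)},\ (n/M)^{1/(2a)}\Big\}.$$

**Corollary 3.3.** *Consider either class, with interval windows or a design with a fixed number of cells, and put $k_*=n^{1/(\alpha+1)}$. If $\beta\le1/2$, the complete-data rate is always attainable. If $\beta>1/2$, it is attainable if and only if*
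$$(M\vee k_*\ell)^{1-\nu}N^\nu\gtrsim k_*^{\,1+a(2\beta-1)} .$$
*Table 1 lists the main cases.*

Table 1: Conditions for the complete-data rate when $\beta>1/2$.

| Case | Necessary and sufficient condition |
|---|---|
| (i) $N=0$ | never attained; the rate is $n^{-2a/(2a+1)}\ell^{-1/(2a+1)}$ |
| (ii) $M=N$, or $\beta\ge1$ | $N\gtrsim k_*^{\,1+a(2\beta-1)}$ |
| (iii) $M=0$ and $1/2<\beta<1$ | $N\gtrsim k_*^{\,1+a}\,\ell^{1-1/\nu}$ |

**Remark 3.4.** Case (i) includes deletion. The complete pairs can exploit regularity only up to $\beta=1/2$, because selection can hide a small rotation of the leading eigenfunctions. Knowing that $X$ is Gaussian improves the rate by exactly the factor $(\log n)^{-2/(2a+1)}$. In cases (ii) and (iii) the required $N$ is $o(n)$. Comparing these cases shows that, among $\beta>1/2$, fragments replace whole covariates one for one exactly when $\beta\ge1$.

**Remark 3.5.** These are worst-case statements, and the least favourable laws depend on $n$ and on the windows. A parametric model for $p$, or smoothness constraints on the eigenfunctions, could lead to faster rates. Our estimator is tuned with $a$ and $\beta$, and we make no claim about the cost of minimizing $\Phi$. We do not treat discretization, so our rates are not directly comparable with the bounds of Crambes et al. (2023b). Samples with no complete pair, such as their ocean data, are outside (A.4).

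## 4 Examples

Scenario 1 of Crambes et al. (2023b), with its series continued indefinitely, has $\lambda_j=j^{-2}$ and $\|\Theta\phi_j\|\asymp j^{-5/2}$ along the eigenfunctions $\phi_j$. It satisfies (A.2), with a suitable $D$, for every $\beta<1$. We therefore take the sub-Gaussian class with $a=2$ and $\beta=3/4$. The complete-data rate is $n^{-5/6}$, and the best rate after deletion is $n^{-4/5}$.

**Long intervals.** Suppose every $O_i$ is an interval of length $49/50$, as for some of the fragments simulated in that paper. Then $N=0$ and the rate is $n^{-4/5}$. No reconstruction or imputation improves on deletion in minimax order, although 98% of each covariate is seen. This remains true if every response is complete.

**Two thirds of each curve.** Split $\mathcal T$ into thirds and let the windows omit each third in turn. Then $M=0$ and $N=\lfloor n/3\rfloor$, and the rate is $n^{-5/6}$.

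**Recording a few covariates.** With interval windows, the rate $n^{-5/6}$ holds exactly when $M\gtrsim n^{1/3}$. With cells and $M=0$, it holds exactly when $N\gtrsim n^{1/2}$. It also holds with $M\asymp n^{1/4}$ and $N\asymp n^{5/12}$, although neither resource would suffice alone.

## 5 Proofs

Throughout, $n$ is large, and $c,C$ denote positive constants with the dependence allowed in Theorem 3.1. For an integer $k\ge1$ and $\lambda=k^{-a}$, put
$$s_1^2=\frac k{M\vee k\ell},\qquad s_2^2=\frac k{N\vee k\ell},\qquad T(k)=\lambda^2s_1^{2(1-\nu)}s_2^{2\nu}.$$
Then $s_2\le s_1\le\ell^{-1/2}\le 1$. Since $M\le N$,
$$(M\vee k\ell)^{1-\nu}(N\vee k\ell)^\nu=\max\{k\ell,\ (k\ell)^{1-\nu}N^\nu,\ M^{1-\nu}N^\nu\}.$$
It follows that
$$T(k)\le k/n\iff k\ge\kappa_n.\tag{5.1}$$

### 5.1 Proof of the upper bound in Theorem 3.1

Take $k=k_n$. Since $\kappa_n\le n^{1/(2a+1)}$, we have $\lambda\ge1/n$. If $\beta>1/2$, we also have $\lambda\ge cn^{-1/2}$. For $t>0$, write $\Gamma_t=\Gamma+tI$ and $|B|_t=\|\Gamma_t^{-1/2}B\Gamma_t^{-1/2}\|$.

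**Lemma 5.1.** *(i) If $\widehat\Gamma$ is the average of $m\ge k$ independent copies of $X\otimes X$, then $\mathbb E|\widehat\Gamma-\Gamma|_\lambda^2\le Ck/m$.*

*(ii) The event $\Omega=\{|A-\mathbb EA|_{1/n}\le p_0/2\}$ has probability at least $1-e^{-cn}$.*

*Proof.* We use the following consequence of Koltchinskii and Lounici (2017, Theorem 9). Suppose a centered Hilbert-valued variable has trace-class covariance $\Sigma$ with $\|\Sigma\|\le1$, and satisfies (A.5) relative to $\Sigma$ with constant $K'$. For $x\ge1$, with probability at least $1-e^{-x}$, the empirical covariance of $m$ independent copies satisfies
$$\|\widehat\Sigma-\Sigma\|\le C(K')\left(\sqrt{\frac{\operatorname{tr}\Sigma+x}m}+\frac{\operatorname{tr}\Sigma+x}m\right).$$

By (A.1), $\operatorname{tr}(\Gamma\Gamma_t^{-1})\le Ct^{-1/a}$. For (i), apply the inequality to $\Gamma_\lambda^{-1/2}X$ and integrate in $x$. For (ii), apply it to $\Gamma_{1/n}^{-1/2}\delta X$ multiplied by an independent random sign. Since $p_0\Gamma\le\mathbb EA\le\Gamma$, we can take $K'=K/\sqrt{p_0}$. The trace is $O(n^{1/a})=o(n)$, and we choose $x=cn$. ∎

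**Lemma 5.2.** *If $\beta>1/2$, then $\rho_1=\min(1,|G_1-\Gamma|_\lambda)$ satisfies $\mathbb E\rho_1^2\le Cs_1^2$.*

*Proof.* For $M\ge k\ell$, use Lemma 5.1. For $M<k\ell$ we have $s_1^2=1/\ell$, so only the Gaussian class needs an argument.

Comparing normal densities on $[z_n,\infty)$ gives, for $0<v\le v'$,
$$F(v')/F(v)\ge (v/v')\exp\{z_n^2(v^{-2}-v'^{-2})/2\}.$$
Hence, for $\eta=C_1/\log n$ with $C_1$ large enough,
$$F(1-\eta)\le F(1)/2,\qquad p_0F(1+\eta)\ge2F(1).$$
Moreover, $F(1)\ge\mathbb P(Z\ge z_n+1)\ge ce^{-z_n^2}=cn^{-1/12}$.

Put $v(u)=\langle\Gamma u,u\rangle^{1/2}$. By (A.4), $p_0F(v(u))\le\mathbb E\widehat F(u)\le F(v(u))$. The function $(\cdot-z_n)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
$$\mathbb E\sup_{\|u\|\le n^{1/3}}|\widehat F(u)-\mathbb E\widehat F(u)|\le4n^{1/3}\sqrt{\operatorname{tr}\Gamma/n}\le Cn^{-1/6}.$$
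By Markov's inequality, the supremum is less than $F(1)/2$ outside an event of probability $Cn^{-1/12}$.

Suppose that this bound holds and $\|u\|\le n^{1/3}$. Then $v(u)\le1-\eta$ implies $\widehat F(u)<F(1)$, and $v(u)\ge1+\eta$ implies $\widehat F(u)>F(1)$. For all unit vectors $u$, it follows that
$$\frac{v(u)}{1+\eta}\le\widehat v(u)\le\max\Big\{n^{-1/3},\frac{v(u)}{1-\eta}\Big\}.$$
As $\lambda\ge cn^{-1/2}$, we get $|\widehat v(u)^2-v(u)^2|\le C\eta\,(v(u)^2+\lambda)$. Thus $\Phi(\Gamma)\le C\eta$. Since $\Phi$ is continuous in operator norm, $\Phi(G_1)\le C\eta$ as well. The triangle inequality gives $|G_1-\Gamma|_\lambda\le C\eta$. Consequently $\mathbb E\rho_1^2\le C\eta^2+Cn^{-1/12}\le C/\ell$. ∎

We record some consequences of $\Omega$. On this event,
$$\tfrac{p_0}2\,\Gamma_t\le A+tI\le2\Gamma_t\qquad(t\ge1/n).\tag{5.2}$$
Also $A\le\frac32\Gamma+\frac\lambda2I$, so $\operatorname{rank}\Pi\le Ck$ by (A.1), and $\dim V\le Ck$. Because $\Pi$ commutes with $A$, (5.2) yields
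$$\|\Gamma_\lambda^{1/2}(I-\Pi)\|\le C\sqrt\lambda,\qquad\|\Gamma_\lambda^{1/2}\Pi y\|\le C\|\Gamma_\lambda^{1/2}y\|\quad\text{for all }y.\tag{5.3}$$

**Lemma 5.3.** *We have* $\ \lambda\,\mathbb E\big[1_\Omega\|(I-Q)\Gamma^\beta\|^2\big]\le C\big(k^{-\alpha}+T(k)\big)$.

*Proof.* Work on $\Omega$. We bound $\operatorname{dist}(\Gamma^\beta u,V)$ uniformly over $\|u\|\le1$. The spectral part of $u$ on which $\Gamma\le\lambda$ contributes at most $\lambda^\beta$. We may therefore assume that $u$ lies in the span of the eigenfunctions with $\lambda_j>\lambda$. Note that $\lambda^{1+2\beta}=k^{-\alpha}$ and $\operatorname{Ran}\Pi\subseteq V_0\subseteq V$.

If $\beta\le1/2$, then (5.3) gives
$$\operatorname{dist}(\Gamma^\beta u,V)\le\|(I-\Pi)\Gamma^{1/2}\|\,\|\Gamma^{\beta-1/2}u\|\le C\lambda^\beta,$$
which proves the lemma.

Let $\beta>1/2$. When $|G_1-\Gamma|_\lambda>1$, we replace $G_1$ by $0$ in the argument, and also $G_2$ if $N<k\ell$. This can only shrink $V$. We may thus assume $|G_1-\Gamma|_\lambda\le\rho_1$.

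Put $\rho_2=\sum_{g,h}|\widehat\Gamma_{gh}-\Gamma|_\lambda$ if $N\ge k\ell$, and $\rho_2=\rho_1$ otherwise. By Lemmas 5.1 and 5.2, $\mathbb E\rho_2^2\le Cs_2^2$.

Let $w\perp V_0$ be a unit vector. Then $w$ and every $\mathbf 1_gw$ are orthogonal to $\operatorname{Ran}\Pi$. By (5.3), both $\|\Gamma_\lambda^{1/2}w\|$ and $\|\Gamma_\lambda^{1/2}\mathbf 1_gw\|$ are at most $C\sqrt\lambda$. Hence, for all $y$,
$$|\langle\Gamma(I-\Pi)y,w\rangle|\le C\lambda\|y\|,\tag{5.4}$$
$$|\langle(\Gamma-G_1)\Pi y,w\rangle|\le C\sqrt\lambda\,\rho_1\|\Gamma_\lambda^{1/2}y\|,\tag{5.5}$$
$$|\langle(\Gamma-G_2)y,w\rangle|\le C\sqrt\lambda\,\rho_2\|y\|.\tag{5.6}$$
For (5.6) with $N\ge k\ell$, we used $\Gamma-G_2=\sum_{g,h}\mathbf 1_g(\Gamma-\widehat\Gamma_{gh})\mathbf 1_h$.

*Case $1/2<\beta<1$.* Put $\mu=(s_2/s_1)^2$. Write $\Gamma^{\beta-1}u=y_1+y_2$, where $y_1$ is the spectral part on which $\Gamma\le\mu$. Then
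$$\|y_1\|,\|y_2\|\le\lambda^{\beta-1},\qquad\|\Gamma_\lambda^{1/2}y_1\|\le\sqrt2\,\mu^{\beta-1/2},\qquad\|y_2\|\le\mu^{\beta-1}.$$
For $j=1,2$ we have $G_j\Pi y_j\in V$. So, for a unit vector $w\perp V$,
$$\langle\Gamma y_j,w\rangle=\langle\Gamma(I-\Pi)y_j,w\rangle+\langle(\Gamma-G_j)\Pi y_j,w\rangle .$$
By (5.4)–(5.6),
$$\operatorname{dist}(\Gamma^\beta u,V)\le C\lambda^\beta+C\sqrt\lambda\,(\rho_1\mu^{\beta-1/2}+\rho_2\mu^{\beta-1}).$$
The lemma follows because $s_1\mu^{\beta-1/2}=s_2\mu^{\beta-1}=s_1^{1-\nu}s_2^\nu$.

*Case $\beta\ge1$.* Let $m=\lceil\beta\rceil$. For $0\le j\le m$, put
$$y_j=\Gamma^{\beta-m+j}u,\qquad V_j=\sum_{i=0}^jG_2^{\,i}V_0,\qquad d_j=\operatorname{dist}(y_j,V_j).$$
Let $v_j$ be the projection of $y_j$ onto $V_j$. For a unit vector $w\perp V_{j+1}$,
$$\langle y_{j+1},w\rangle=\langle\Gamma(y_j-v_j),w\rangle+\langle(\Gamma-G_2)v_j,w\rangle .$$
Since $\Pi(y_j-v_j)=0$, (5.4) and (5.6) give
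$$d_{j+1}\le C\lambda d_j+C\sqrt\lambda\,\rho_2\|y_j\|.$$
We have $d_0\le\|y_0\|\le\lambda^{\beta-m}$, and $\|y_j\|\le C$ for $j\ge1$. Therefore
$$d_m\le C\lambda^\beta+C\sqrt\lambda\,\rho_2(1+\lambda^{\beta-1})\le C\lambda^\beta+C\sqrt\lambda\,\rho_2 .$$
As $\nu=1$, this proves the lemma. ∎

We now bound the risk. Condition on $(X_i,\delta_i)_{i\le n}$, which determine $V$, and let $\overline\Theta$ be the conditional mean of $\widehat\Theta$. It minimizes $\|(B-\Theta)A^{1/2}\|_{HS}^2+\|B\|_{HS}^2/n$ over $B=BQ$. Compare it with $B=\Theta Q$, and use (5.2) together with $\|(I-Q)A^{1/2}\|^2\le\lambda$. On $\Omega$ we obtain
$$\|(\overline\Theta-\Theta)\Gamma^{1/2}\|_{HS}^2\le C\lambda\|\Theta(I-Q)\|_{HS}^2+\frac Cn\le C\lambda\|(I-Q)\Gamma^\beta\|^2+\frac Cn .$$

Let $S$ be the inverse of $Q(A+I/n)Q$ on $V$, extended by zero. Then
$$\widehat\Theta-\overline\Theta=\Big(\frac1n\sum_i\delta_iX_i\otimes\epsilon_i\Big)S,\qquad S(A+I/n)S=S.$$
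By (A.3) and (5.2), on $\Omega$ the conditional mean of $\|(\widehat\Theta-\overline\Theta)\Gamma^{1/2}\|_{HS}^2$ is at most
$$\frac{C\sigma^2}n\operatorname{tr}(SA)\le\frac{C\dim V}n\le\frac{Ck}n .$$

Finally, comparison with $B=0$ in (3.1) gives $\|\widehat\Theta\|_{HS}^2\le\sum_i\|Y_i\|^2$. The noise is independent of $\Omega$, and $\mathbb E\|X\|^4\le C$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $Cne^{-cn}$ to the risk. Lemma 5.3 and (5.1) now yield
$$\mathcal R(\widehat\Theta)\le C\big(k/n+k^{-\alpha}+T(k)\big)\le Ck_n/n\le Cr_n(M,N).\qquad∎$$

### 5.2 Proof of the lower bound in Theorem 3.1

We reveal all the responses. Fix a unit vector $\psi\in\mathbb L^2(\mathcal S)$, and take $\Theta=\theta\otimes\psi$ and $\epsilon=\sigma Z\psi$. The loss is then at least $\|\Gamma^{1/2}(\widetilde\Theta^*\psi-\theta)\|^2$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is subadditive over independent observations. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by $\omega\in\{-1,1\}^k$ satisfy $H^2\le1$ whenever their indices differ in one coordinate, then every estimator of $\omega$ has worst-case expected Hamming error at least $ck$.

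**Step 1: the complete-data term.** This step is classical. Let $p\equiv1$, let $X$ be Gaussian with eigenpairs $(j^{-a},\phi_j)$, and put
$$k=\lceil n^{1/(\alpha+1)}\rceil,\qquad\theta_\omega=c_0n^{-1/2}\sum_{j\le k}\omega_jj^{a/2}\phi_j .$$
Then $\|\Gamma^{-\beta}\theta_\omega\|^2\le c_0^2k^{\alpha+1}/n$, and neighbouring laws satisfy $H^2\le Cc_0^2$. Each wrong sign costs at least $c_0^2/n$. For small $c_0$, we obtain $\mathcal R_n^*\ge cn^{-\alpha/(\alpha+1)}$.

**Step 2: choice of parameters.** From now on $k=\lceil\kappa_n\rceil$. By Step 1, we may assume $k>C_0n^{1/(\alpha+1)}$ for a large constant $C_0$. This forces $\beta>1/2$. Since $s_1$ and $s_2$ are nondecreasing in $k$, we have $T(k)\ge2^{-2a}T(k-1)$. Hence (5.1) gives
$$ck/n\le T(k)\le k/n .$$

For a small constant $c_1$, put
$$(\mu,b)=\begin{cases}\big((s_2/s_1)^2,\ c_1s_1\big)&\text{if }\beta<1,\\ (1,\ c_1s_2)&\text{if }\beta\ge1.\end{cases}$$
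In both cases $\mu\le1$, and
$$b\le c_1\ell^{-1/2},\qquad Mb^2\le c_1^2k,\qquad N\mu b^2\le c_1^2k,\qquad b^2\lambda^2\mu^{2\beta-1}=c_1^2T(k).\tag{5.7}$$
Moreover $T(k)\le\lambda^2\mu^{2\beta-1}$, so
$$(\lambda/\mu)^{2\beta-1}\le k^{-\alpha}/T(k)\le CC_0^{-\alpha-1}.$$
We choose $C_0$ large enough that
$$\mu\ge4(L+2)^2\lambda.\tag{5.8}$$

**Step 3: the covariate.** Label the cells so that exactly $N$ windows contain $I_1\cup I_J$, where $J=1$ is allowed. Choose orthonormal functions $\chi_0,\dots,\chi_L,e_1,\dots,e_k$ with the following supports: $\chi_0$ in $I_1$, $\chi_g$ in $I_g$ for $g\ge1$, and every $e_j$ in $I_J$. Let $X'$ be an independent centered Gaussian curve in their orthogonal complement, with eigenvalues $j^{-a}$. For a small constant $\tau$, put $X=\tau X^\circ+X'$, where
$$X^\circ=\sum_{g=1}^Lz_g\chi_g+\Big(\sum_{g=1}^Lz_g+\sqrt\mu\,\zeta\Big)\chi_0+\sqrt\lambda\sum_{j=1}^k\xi_je_j .$$
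As in additive secret sharing, every cell is needed to recover $\zeta$.

Under a reference law $\mathbb P_0$, the variables $z_g,\zeta,\xi_j$ are independent standard normals. For $\omega\in\{-1,1\}^k$, put
$$W_\omega=k^{-1/2}\sum_j\omega_j\xi_j,\qquad e_\omega=k^{-1/2}\sum_j\omega_je_j .$$
Let $\mathbb P_\omega$ have density $f_\omega=f(\zeta,W_\omega)$ with respect to $\mathbb P_0$, where $f$ is chosen as follows.

- In the sub-Gaussian class, $f(\zeta,w)=1+\mathrm e\,b\sin\zeta\sin w$.
- In the Gaussian class, $f$ is the density of the standard bivariate normal law with correlation $b$, relative to the law with correlation $0$.

In both cases $\zeta$ and $\xi$ are separately standard normal, and $\mathbb E_\omega(\zeta\xi_j)=b\omega_j/\sqrt k$. In the first case this uses $\mathbb E(Z\sin Z)=\mathrm e^{-1/2}$. The covariance operators of $X$ therefore satisfy
$$(1-b)\Gamma^{0}\le\Gamma^{\omega}\le(1+b)\Gamma^{0}.\tag{5.9}$$

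The $j$th eigenvalue of the covariance of $X^\circ$ is at most $Cj^{-a}$. So $\Gamma^\omega$ has at most $(1+(C\tau^2)^{1/a})t^{-1/a}$ eigenvalues in $[t,\infty)$, while its $j$th eigenvalue is at least $j^{-a}$. This gives (A.1) for small $\tau$.

Assumption (A.5) holds in the Gaussian case because $\mathbb E\exp(Z^2/4)=\sqrt2<2$. For small $c_1$ it also holds in the other case, by (5.9) and $f\le1+\mathrm eb$.

If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathbb E_0(f_\omega-f_{\omega'})^2\le Cb^2/k.\tag{5.10}$$
In the sub-Gaussian case, this follows from $\mathbb E_0(W_\omega-W_{\omega'})^2=4/k$. In the Gaussian case, Mehler's expansion of $f$ in Hermite polynomials shows that the left side equals
$$2\sum_{j\ge1}b^{2j}\{1-(1-2/k)^j\}\le \frac4k\sum_{j\ge1} jb^{2j}.$$

**Step 4: the selection.** Let $p_1=\sqrt{p_0}$, and set $p_\omega=p_1/[f_\omega]$, where $[\cdot]$ denotes clipping to $[p_1,1/p_1]$. This is a function of $X$ with values in $[p_0,1]$, so (A.4) holds.

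On the event $E_\omega=\{|f_\omega-1|\le(1-p_1)/2\}$ we have $f_\omega p_\omega=p_1$. For small $c_1$, the complement of $E_\omega$ is empty in the sub-Gaussian case. In the Gaussian case,
$$|\log f(\zeta,w)|\le Cb(1+\zeta^2+w^2),\qquad b\le c_1/\log n,$$
so the complement has probability at most $n^{-3}$ under both $\mathbb P_0$ and $\mathbb P_\omega$. In either case,
$$\mathbb E_0|f_\omega p_\omega-p_1|\le2n^{-3},\qquad\mathbb E_0\big((1+p_1)/2-f_\omega\big)_+\le n^{-3}.\tag{5.11}$$

**Step 5: the slope.** The span of $\chi_0,\dots,\chi_L,e_\omega$ is invariant under the covariance of $X^\circ$. On this span the covariance has a matrix that does not depend on $\omega$, namely
$$\begin{pmatrix}\Sigma&\gamma\\ \gamma^{\top}&\lambda\end{pmatrix},\qquad \gamma=b\sqrt{\lambda\mu}\,\chi_0 .$$
The quadratic form of $\Sigma^{-1}$ is $\sum_{g\ge1}x_g^2+(x_0-\sum_{g\ge1}x_g)^2/\mu$. Thus
$$\|\Sigma^{-1}\|\le(L+2)/\mu,\qquad\langle\Sigma^{-1}\chi_0,\chi_1\rangle=-1/\mu .$$

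The smallest eigenvalue $\lambda_-$ of the matrix lies in $[0,\lambda]$. By interlacing, all the others are at least $\mu/(L+2)$. By (5.8), $\Sigma-\lambda_-I$ is invertible, and the eigenvector of $\lambda_-$ is $e_\omega-(\Sigma-\lambda_-I)^{-1}\gamma$. This eigenvector is orthogonal to $\chi_1+xe_\omega$, where
$$x=\langle(\Sigma-\lambda_-I)^{-1}\gamma,\chi_1\rangle .$$
Again by (5.8),
$$\|(\Sigma-\lambda_-I)^{-1}-\Sigma^{-1}\|\le2\lambda(L+2)^2/\mu^2\le1/(2\mu).$$
Hence $\frac12b\sqrt{\lambda/\mu}\le|x|\le\frac32b\sqrt{\lambda/\mu}\le1$.

Define
$$\theta_\omega=c_2\mu^\beta(\chi_1+xe_\omega).$$
It lies in a spectral subspace on which $\Gamma^\omega\ge\tau^2\mu/(L+2)$. So (A.2) holds for a small constant $c_2$ that does not depend on $c_1$. The regression function is
$$\langle\theta_\omega,X\rangle=c_2\tau\mu^\beta(z_1+x\sqrt\lambda\,W_\omega).\tag{5.12}$$
It does not involve $\zeta$, which is why the responses cannot compensate for a missing cell.

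Changing $\omega_j$ changes (5.12) by $\pm2\Delta\xi_j$, where $\Delta=c_2\tau\mu^\beta|x|\sqrt{\lambda/k}$. By (5.7),
$$\Delta^2\asymp c_1^2T(k)/k\asymp c_1^2/n,\tag{5.13}$$
with constants that do not depend on $c_1$.

**Step 6: distance between neighbouring laws.** Let $\omega$ and $\omega'$ differ in one coordinate. For one individual, $H^2$ is the sum of a contribution from $\{\delta=1\}$ and a contribution from $\{\delta=0\}$. Revealing additional variables can only increase either contribution. We always reveal $X'$.

Suppose the revealed covariate variables include $z_1$ and $\xi$. Let $q_\omega$ and $q_{\omega'}$ be their sub-probability densities with respect to $\mathbb P_0$ on the event considered. Given these variables, the response is normal with mean (5.12). Two normal laws with variance $\sigma^2$ and means $m,m'$ satisfy $H^2\le(m-m')^2/(4\sigma^2)$. The contribution is therefore at most
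$$2\,\mathbb E_0(\sqrt{q_\omega}-\sqrt{q_{\omega'}})^2+2\Delta^2/\sigma^2.\tag{5.14}$$

On $\{\delta=1\}$ we have $q_\omega=f_\omega p_\omega$. By (5.11) and the inequality $(\sqrt u-\sqrt v)^2\le|u-v|$, the contribution is at most $C(n^{-3}+\Delta^2)$.

On $\{\delta=0\}$, suppose first that the window omits $I_J$. The observation is then a fixed function of $(X',z,\zeta,W_\omega,\epsilon)$. The joint law of these variables and $\delta$ does not depend on $\omega$, so the contribution is zero.

Suppose now that the window contains $I_J$. We reveal a $\sigma$-field $\mathcal F$, specified below, which contains $z_1$ and $\xi$. Then $q_\omega=\mathbb E_0[f_\omega(1-p_\omega)\mid\mathcal F]$. Put
$$\bar f_\omega=\mathbb E_0[f_\omega\mid\mathcal F],\qquad\tilde q_\omega=\max\{\bar f_\omega-p_1,\ (1-p_1)/2\}.$$
By (5.11) and Jensen's inequality, $\mathbb E_0|q_\omega-\tilde q_\omega|\le3n^{-3}$. Since $\tilde q_\omega$ is bounded below, (5.14) is at most
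$$C\big\{\mathbb E_0(\bar f_\omega-\bar f_{\omega'})^2+n^{-3}+\Delta^2\big\}.$$
There are three cases.

- *The window omits $I_1$.* Reveal $z$ and $\xi$. Integrating out $\zeta$ gives $\bar f_\omega=\bar f_{\omega'}=1$.
- *The window contains $I_1\cup I_J$ and omits some $I_g$.* There are at most $N$ such windows. Reveal $\xi$, $(z_h)_{h\ne g}$ and $z_g+\sqrt\mu\,\zeta$. For fixed $\xi$, the function $f_\omega-f_{\omega'}$ has mean zero in $\zeta$. Conditioning on $z_g+\sqrt\mu\,\zeta$ multiplies the squared norm of its $j$th Hermite component by $(\mu/(1+\mu))^j$, which is at most $\mu$ for $j\geq1$. By (5.10), $\mathbb E_0(\bar f_\omega-\bar f_{\omega'})^2\le C\mu b^2/k$.
- *The window is $\mathcal T$.* There are $M$ such windows. Reveal everything and use (5.10).

Summing over individuals, and using (5.7) and (5.13), we obtain for the whole sample
$$H^2\le C\Big(\frac{Mb^2}k+\frac{N\mu b^2}k+n\Delta^2+n^{-2}\Big)\le C(c_1^2+n^{-2}).$$
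We fix $c_1$ so that this is at most $1$ for large $n$.

**Step 7: conclusion.** Each $e_j$ is an eigenfunction of $\Gamma^0$ with eigenvalue $\tau^2\lambda$. Estimate $\omega_j$ by the sign of $x\langle\widetilde\Theta^*\psi,e_j\rangle$. By (5.9), the loss is at least $\Delta^2/2$ times the number of wrong signs. Assouad's lemma gives
$$\mathcal R_n^*\ge ck\Delta^2\ge c\,\kappa_n/n .$$
Together with Step 1, this proves the lower bound. ∎

### 5.3 Proofs of Corollaries 3.2 and 3.3

For the upper bound in Corollary 3.2, replace every window other than $\mathcal T$ by the empty set and apply Theorem 3.1 with $L=1$.

For the lower bound, note that the windows generate finitely many atoms. We can therefore find disjoint sets $I$ and $I'$ of positive measure, each inside an atom, such that exactly $N$ windows contain both. We may also assume that $I\cup I'$ has measure less than one. Enlarge those $N$ windows to $\mathcal T$, and enlarge each of the others to $\mathcal T\setminus I$ or $\mathcal T\setminus I'$. This is a design with three cells in which both counts equal $N$, so Theorem 3.1 applies.

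An interval of length less than one omits a neighbourhood of $0$ or of $1$. Hence $N=M$ for interval windows. When $M=N$, the middle term of $\kappa_n$ can be dropped, because $(k\ell)^{1-\nu}M^\nu\le k\ell\vee M$ for every $k>0$. This proves Corollary 3.2.

For Corollary 3.3, the complete-data rate holds exactly when $\kappa_n\lesssim k_*$. If $\beta\le1/2$, then $\alpha\le2a$, and the first term of $\kappa_n$ is at most $k_*$. If $\beta>1/2$, that term exceeds $k_*$ by a power of $n$. Since $n=k_*^{\alpha+1}$, the second and third terms are $O(k_*)$ exactly when, respectively,
$$(k_*\ell)^{1-\nu}N^\nu\gtrsim k_*^{\alpha+1-2a}\qquad\text{and}\qquad M^{1-\nu}N^\nu\gtrsim k_*^{\alpha+1-2a}.$$
It remains to note that $\alpha+1-2a=1+a(2\beta-1)$. ∎
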